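# Optimal number of time steps for deep backward multistep regression methods for high dimensional nonlinear parabolic partial differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep backward multistep method of Han, Ji and Xv trains two neural networks per time level and has a fixed order $J$. We ask how few levels are needed for accuracy $\varepsilon$ when the order is allowed to grow. For semilinear heat equations with an analytic generator, which may depend on the gradient, the answer is $\Theta(\log^4(1/\varepsilon))$ for bounded Lipschitz terminal data and $\Theta(\log^3(1/\varepsilon))$ for analytic terminal data. The constants do not depend on the dimension. The upper bounds are attained by a self-starting scheme in which the lags $1,2,3,4,\ldots$ are replaced by $1,2,5,10,\ldots$. They rest on a dimension-free Gevrey estimate for the Itô–Taylor coefficients of the solution. The lower bounds hold for all linear multistep schemes with bounded weights, on arbitrary grids. We also bound the error of the regression method under exact population minimization. Network sizes and training errors are not estimated.

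## 1 Introduction

We consider the semilinear parabolic partial differential equation (PDE)

$$
\begin{cases}
\partial_tu+\frac12\Delta u+f(\Theta,u,\nabla u)=0&\text{on }[0,1)\times\mathbb R^d,\\
u(1,\cdot)=g&\text{on }\mathbb R^d,
\end{cases}\tag{1.1}
$$

where $u$ takes values in $\mathbb R^n$ and $\Theta(t,x)=at+Bx$ is a linear map into a Euclidean space. Equations with constant drift, constant diffusion matrix and any horizon reduce to (1.1) by a change of variables. If the generator depends only on $(y,z)$, we take $\Theta=0$. We write $|\cdot|$ for the Euclidean or Frobenius norm, so that $|\nabla^mv|^2=\sum_{i_1,\ldots,i_m}|\partial_{i_1}\cdots\partial_{i_m}v|^2$. Also $\|v\|_\infty=\sup_x|v(x)|$ and $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$.

Deep backward methods [2, 3, 4] solve the backward stochastic differential equation (BSDE) associated with (1.1) by regressions on $N$ time levels. The levels are treated one after another, and regression errors are amplified by powers of $N$. A small $N$ is therefore valuable. Han, Ji and Xv [1] combine Adams–Moulton weights for $Y$ with a one-sided differentiation formula for $Z$. For their multistep high-order regression (MHDBR) method, with step $h=1/N$ and exact forward simulation, they bound the squared error by

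$$
Ch^{2J}+C\sum_i\Big(\frac{\varepsilon_i^y}{h}+h\varepsilon_i^z+\frac1{hK}\Big).\tag{1.2}
$$

Here $\varepsilon_i^y,\varepsilon_i^z$ are network approximation errors and $K$ is the number of conditional branches. The constant depends on $d$ and $J$. The solution must be smooth up to the terminal time, and accurate starting values must be supplied.

Since (1.2) holds for every $J$, it is natural to choose $J$ according to the accuracy. *How many time levels are then needed, and does this number depend on the dimension?*

The results on backward schemes known to us concern a fixed order. Multistep schemes are studied in [5, 6, 7] and Runge–Kutta schemes in [8, 9]. In particular, Chassagneux [7] obtains every order for smooth solutions. For Lipschitz terminal data, graded grids give second order [10] and error expansions suitable for extrapolation [11]. All of these give $N$ as a power of $1/\varepsilon$. Hutzenthaler and Kruse [12] use Gauss quadrature of growing order in a Picard method, but they assume growth bounds on $(\partial_t+\frac12\Delta)^ku$.

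In a fixed dimension, deterministic methods achieve high order [13] or exponential convergence [14] for rough data by using the regularity of $t\mapsto u(t,x)$. That regularity is not uniform in $d$, even when $f=0$ (Remark 3.3).

We show that the optimal number of levels is

$$
N(\varepsilon)\asymp\log^4(1/\varepsilon)\ \ \text{for Lipschitz }g,\qquad
N(\varepsilon)\asymp\log^3(1/\varepsilon)\ \ \text{for analytic }g,\tag{1.3}
$$

uniformly in $d$, when $f$ is analytic. There are three main steps.

1. The derivatives $(\partial_t+\frac12\Delta)^ku$, which govern the truncation error, grow at most like $C^k(2k)!$ away from the terminal time, with $C$ independent of $d$ (Theorem 3.2).
2. With the lags $1+(j-1)^2$, the scheme is stable uniformly in $J$ and $d$. This gives the upper bounds. It also gives a version of (1.2) with a stretched-exponential first term and no term $1/(hK)$ (Theorem 3.6).
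3. No other grid or choice of bounded weights improves the exponents (Theorem 4.2).

Several ideas come from other settings. Quadratically spaced nodes underlie mock-Chebyshev interpolation [15], and the conflict between stability and fast convergence is the subject of [16]. Our spatial estimates use the growing analyticity radius of [17]. Derivative bounds of fixed order for general diffusions are proved in [18]. The harmonic measure argument in Section 4 is of the type used in [19].

Section 2 introduces the time-discrete scheme. Section 3 presents the regression method and its error analysis. The lower bounds are proved in Section 4, and Section 5 concludes. The regularity theorem is proved in the appendices.

## 2 Preliminaries

In this section, we recall the probabilistic representation of (1.1) and define the weights, the grid and the scheme.

### 2.1 Probabilistic representation and the heat semigroup

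Let $W$ be a $d$-dimensional Brownian motion, $X_t=x_0+W_t$, and $P_\tau v(x)=\mathbb Ev(x+W_\tau)$. Set

$$
\mathcal L^0=\partial_t+\tfrac12\Delta,\qquad Q_\tau v=(P_\tau v,\nabla P_\tau v),\qquad U=(u,\nabla u),\qquad F=f(\Theta,U).
$$

For a tensor-valued $v$ of polynomial growth, Parseval's identity for Hermite polynomials reads

$$
\sum_{m\ge0}\frac{\tau^m}{m!}|\nabla^mP_\tau v|^2=P_\tau|v|^2.\tag{2.1}
$$

Hence, for $0<\tau\le1$,

$$
\|\nabla^mP_\tau v\|_\infty\le\sqrt{m!}\,\tau^{-m/2}\|v\|_\infty,\qquad
\|Q_\tau v\|_\infty\le\tau^{-1/2}\|v\|_\infty.\tag{2.2}
$$

Under Assumption 1 below, a contraction argument based on (2.2) shows that $U$ is the unique bounded solution of

$$
U(t)=P_{t'-t}U(t')+\int_t^{t'}Q_{s-t}F(s)\,ds,\qquad0\le t<t'\le1,\tag{2.3}
$$

with $U(1)=(g,\nabla g)$ almost everywhere. By the nonlinear Feynman–Kac formula [20], $(Y_t,Z_t)=U(t,X_t)$ solves

$$
-dY_t=f(\Theta(t,X_t),Y_t,Z_t)\,dt-Z_t\,dW_t,\qquad Y_1=g(X_1).
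$$

We treat two cases together, using the following notation.

| Terminal data | Hypotheses (Section 3.2) | $\varsigma(t)$ | $\kappa$ |
|---|---|---|---|
| Lipschitz | Assumption 1 | $1-t$ | $4$ |
| analytic | Assumptions 1 and 2 | $1$ | $3$ |

### 2.2 The multistep scheme with square lags

Fix $J\ge1$. Let $\nu_0=0$ and $\nu_j=1+(j-1)^2$ for $1\le j\le J$, so that $\nu_j\le J^2$. Define the weights by the following conditions on polynomials $p$:

$$
\sum_{j=0}^J\alpha_jp(\nu_j)=\int_0^1p(s)\,ds\quad(\deg p\le J),\qquad
\sum_{j=1}^J\gamma_jp(\nu_j)=p(0)\quad(\deg p<J).\tag{2.4}
$$

The choice $\nu_j=j$ would give the coefficients of [1], with $\gamma_j=jh\beta_{J,j}$. The two choices agree for $J\le2$.

**Lemma 2.1.** *For every $J$, we have $0<\alpha_0\le\frac12$, $\sum_j|\alpha_j|\le12$ and $\sum_j|\gamma_j|\le12$.*

**Proof.** Let $p_1,\ldots,p_J$ be the Lagrange basis for $\nu_1,\ldots,\nu_J$, and put $q=J-1$. For $0\le k\le q$ and $s\in[0,1]$,

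$$
|p_{k+1}(s)|=\prod_{\substack{0\le m\le q\\m\ne k}}\frac{1+m^2-s}{|m^2-k^2|}.
$$

Since $\prod_{m\ge1}(1+m^{-2})=\sinh\pi/\pi$, the numerator is at most $(q!)^2\sinh\pi/(\pi(1+k^2))$. The denominator is $(q!)^2$ for $k=0$. For $k\ge1$ it is $\frac12(q-k)!(q+k)!\ge\frac12(q!)^2$. Therefore

$$
\sum_j|p_j(s)|\le\frac{\sinh\pi}{\pi}\sum_{k\in\mathbb Z}\frac1{1+k^2}=\cosh\pi<12.
$$

The claims follow because $\gamma_j=p_j(0)$ and $\alpha_j=\nu_j^{-1}\int_0^1sp_j(s)\,ds$ for $j\ge1$, while $\alpha_0=\int_0^1\prod_{j\ge1}(1-s/\nu_j)\,ds$. ∎

To define the grid, divide $[0,1]$ into the blocks

$$
I_\ell=[1-2^{-\ell},1-2^{-\ell-1})\quad(0\le\ell<2J),\qquad I_{2J}=[1-4^{-J},1].
$$

Let $M$ and $M'$ be the smallest powers of two with $M\ge C_0J^3$ and $M'\ge4J^2$. The constant $C_0\ge4$ is fixed in (3.4). On $I_\ell$ use the uniform step

$$
H_\ell=2^{-\ell}/M\quad\text{(Lipschitz case)},\qquad
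H_\ell=\min\{1/M,\,2^{-\ell}/M'\}\quad\text{(analytic case)}.
$$

Denote the nodes by $0=t_0<\cdots<t_N=1$, and put $h_i=t_{i+1}-t_i$. The grid has three properties.

**(G1)** $h_i\le1/M$ and $H_\ell/H_{\ell+1}\in\{1,2\}$. In particular, $h_i$ is nonincreasing.

**(G2)** Let $t_i\in I_\ell$ with $\ell<2J$. Since $\nu_Jh_i\le2^{-\ell-2}$, each $t_i+\nu_jh_i$ is a node in $I_\ell\cup I_{\ell+1}$. We call it $t_{i(j)}$. Moreover, $h_i\le4\varsigma(t)/M$ for $t\in[t_i,t_{i(J)}]$.

**(G3)** $N=(J+1)M$ in the Lipschitz case, and $N\le M+(J+1)M'$ in the analytic case. Thus $N\le CJ^\kappa$.

The scheme starts from $y_N=g$. For $i=N-1,\ldots,0$, it sets

$$
\left\{
\begin{aligned}
z_i&=\sum_{j=1}^J\gamma_j\nabla P_{\nu_jh_i}y_{i(j)},\\
y_i&=P_{h_i}y_{i+1}+h_i\sum_{j=0}^J\alpha_jP_{\nu_jh_i}f\big(\Theta(t_{i(j)}),y_{i(j)},z_{i(j)}\big).
\end{aligned}
\right.\tag{2.5}
$$

On the last block $I_{2J}$, these formulas are read with $J=1$, $\gamma_1=1$ and $\alpha_0=\alpha_1=0$. No starting values are needed. The implicit equation is a contraction, by (G1) and (3.4).

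Since $\nabla P_\tau v(x)=\tau^{-1}\mathbb E[v(x+W_\tau)W_\tau^\top]$, the scheme involves the same kinds of conditional expectations as [1].

## 3 MHDBR methods with square lags

We first replace the conditional expectations in (2.5) by regressions. We then estimate the errors of both schemes.

### 3.1 Regression approximation of the conditional expectations

At each level, fix two classes of measurable functions of polynomial growth, for example feedforward neural networks. Suppose that $\mathcal Y_l,\mathcal Z_l$ have been chosen for $l>i$, with $\mathcal Y_N=g$, and write $\mathcal F_l=f(\Theta(t_l),\mathcal Y_l,\mathcal Z_l)$. Take $K\ge1$ fresh independent Brownian motions $W^k$, put $X_j^k=X_{t_i}+W^k_{\nu_jh_i}$, and define

$$
S_{z,i}=\frac1K\sum_{k=1}^K\sum_{j=1}^J\frac{\gamma_j}{\nu_jh_i}\mathcal Y_{i(j)}(X_j^k)(W_{\nu_jh_i}^k)^\top,
$$

$$
S_{y,i}=\frac1K\sum_{k=1}^K\Big(\mathcal Y_{i+1}(X_1^k)+h_i\sum_{j=1}^J\alpha_j\mathcal F_{i(j)}(X_j^k)\Big).
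$$

Then $\mathcal Z_i$ and $\mathcal Y_i$ are chosen, in this order, to minimize

$$
\mathbb E|\mathcal Z(X_{t_i})-S_{z,i}|^2,\qquad
\mathbb E\big|\big(\mathcal Y-\alpha_0h_if(\Theta(t_i),\mathcal Y,\mathcal Z_i)\big)(X_{t_i})-S_{y,i}\big|^2.\tag{3.1}
$$

As in [1], we assume that these population minima are attained.

Let $\widetilde v_i(x)$ and $\bar S_i(x)$ be the means of $S_{z,i}$ and $S_{y,i}$ for branches started at $x$. Let $\widetilde u_i$ solve $\widetilde u_i=\bar S_i+\alpha_0h_if(\Theta(t_i),\widetilde u_i,\widetilde v_i)$. With $\|v\|_{(i)}=\|v(X_{t_i})\|_2$, the approximation errors of the two classes are

$$
\varepsilon_i^y=\inf_{\mathcal Y}\|\widetilde u_i-\mathcal Y\|_{(i)}^2,\qquad
\varepsilon_i^z=\inf_{\mathcal Z}\|\widetilde v_i-\mathcal Z\|_{(i)}^2.\tag{3.2}
$$

### 3.2 Error analysis

Fix $R,A\ge2$. From now on, $C$ and $c$ denote positive constants that depend **only on $R$ and $A$**.

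**Assumption 1.**

(i) $|a|+|B|\le A$. The generator $f$ is continuous, bounded by $A$, and $A$-Lipschitz in $(y,z)$.

(ii) The function $g$ is bounded and Lipschitz, and $|U|\le R$.

(iii) On the set $|(y,z)|<R+2$, the generator is smooth in all its arguments and $\|D^mf\|\le A^{m+1}m!$ for all $m$. Here $\|D^mf\|$ is the operator norm of the $m$-linear map $D^mf$.

**Assumption 2.** $\|\nabla^mg\|_\infty\le A^{m+1}m!$ for all $m\ge0$.

**Remark 3.1.** When $U$ has an a priori bound $R$, the global conditions on $f$ in (i) can be arranged by projecting $(y,z)$ onto the ball of radius $R+2$. This covers the Allen–Cahn generator $y-y^3$ and the Hamilton–Jacobi–Bellman generator $-\frac12|z|^2$. For both, the comparison principle gives $R$ and $A$ in terms of $\|g\|_\infty$ and the Lipschitz constant of $g$ alone. The operator norm in (iii) matters here, since the Hessian of $|z|^2$ has Frobenius norm $2\sqrt d$.

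Bounds on the Itô–Taylor coefficients of $u$ are a hypothesis in [1]. We derive them from the data, for all orders at once.

**Theorem 3.2.** *There is $r_0=r_0(R,A)>0$ such that the following holds in both cases, with $r(t)=r_0\sqrt{\varsigma(t)}$. The functions $U$ and $F$ are smooth for $t<1$. For $V\in\{U,F\}$ and $2k+l\ge1$,*

$$
\|\nabla^l(\mathcal L^0)^kV(t)\|_\infty\le2A\,\frac{(2k+l)!}{2^k\,r(t)^{2k+l}}.\tag{3.3}
$$

**Proof.** See Appendix B. ∎

**Remark 3.3.** The operator $\mathcal L^0$ cannot be replaced by $\partial_t$. Take $f=0$ and $g(x)=\cos|x|$. As $d\to\infty$, the variable $|W_1|-\sqrt d$ converges in law to $\mathcal N(0,\frac12)$. Hence

$$
u(1-\tau,0)=e^{-\tau/4}\cos\sqrt{d\tau}+o(1)
$$

uniformly in $\tau\in[0,1]$, and $\sup_{t\le1/2}|\partial_tu(t,0)|$ is at least of order $\sqrt d$.

We now fix

$$
C_0=\max\{16r_0^{-2},\,(600A)^2\}.\tag{3.4}
$$

The *residuals* of a family of functions are the left sides of (2.5) minus the right sides. Level indices in sums and maxima below are less than $N$.

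**Lemma 3.4.** *Consider two families of measurable functions of polynomial growth, with the same terminal function. Let $e_i^y,e_i^z$ be their differences, and let $\rho_i^y,\rho_i^z$ be the differences of their residuals. Then*

$$
\max_i\|e_i^y\|_{(i)}+\Big(\sum_ih_i\|e_i^z\|_{(i)}^2\Big)^{1/2}\le C(D_y+D_z),\tag{3.5}
$$

*where $D_y=\sum_i\|\rho_i^y\|_{(i)}$ and $D_z^2=\sum_ih_i\|\rho_i^z\|_{(i)}^2$. If the families are bounded, then also*

$$
\max_i\big(\|e_i^y\|_\infty+\|e_i^z\|_\infty\big)\le CD,\qquad
D=\max_i\Big(\|\rho_i^y\|_\infty+\|\rho_i^z\|_\infty+\sum_{k>i}\frac{\|\rho_k^y\|_\infty}{\sqrt{t_k-t_i}}\Big).\tag{3.6}
$$

**Proof.** Put $b_i=e_i^y-P_{h_i}e_{i+1}^y$. Then

$$
e_i^y=\sum_{k\ge i}P_{t_k-t_i}b_k,\qquad
e_i^z=\rho_i^z+\sum_j\gamma_j\sum_{k\ge i(j)}\nabla P_{t_k-t_i}b_k.
$$

By Lemma 2.1,

$$
|e_i^z|\le|\rho_i^z|+12\sum_{k>i}|\nabla P_{t_k-t_i}b_k|.\tag{3.7}
$$

Let $\epsilon_k=\|e_k^y\|+\|e_k^z\|$, where the norm is either $\|\cdot\|_\infty$ or $\|\cdot\|_{(k)}$. The semigroup is contractive for both families of norms, so

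$$
\|b_k\|\le\|\rho_k^y\|+Ah_k\sum_j|\alpha_j|\epsilon_{k(j)}.\tag{3.8}
$$

*Proof of (3.6).* For $\lambda>0$, let $E=\max_ie^{\lambda t_i}\epsilon_i$. By (2.2), (3.7) and (3.8),

$$
\epsilon_i\le\|\rho_i^z\|_\infty+\|b_i\|_\infty+13\sum_{k>i}\frac{\|b_k\|_\infty}{\sqrt{t_k-t_i}},\qquad
\|b_k\|_\infty\le\|\rho_k^y\|_\infty+12Ah_ke^{-\lambda t_k}E.
$$

Since $h_k\le h_{k-1}$,

$$
\sum_{k>i}\frac{h_ke^{-\lambda(t_k-t_i)}}{\sqrt{t_k-t_i}}\le\int_0^\infty\frac{e^{-\lambda s}}{\sqrt s}\,ds=\sqrt{\pi/\lambda}.
$$

Therefore $E\le13e^\lambda D+\big(12A/M+156A\sqrt{\pi/\lambda}\big)E$. For a large $\lambda=\lambda(A)$ the bracket is at most $\frac12$, which gives (3.6).

*Proof of (3.5).* Fix $k$ and put $v_i=P_{t_k-t_i}b_k$. The first two terms of (2.1) give

$$
\|v_i\|_{(i)}^2+h_i\|\nabla v_i\|_{(i)}^2\le\|v_{i+1}\|_{(i+1)}^2.
$$

Summing over $i<k$, we obtain $\sum_{i<k}h_i\|\nabla P_{t_k-t_i}b_k\|_{(i)}^2\le\|b_k\|_{(k)}^2$. Let $T_i=\sum_{k\ge i}\|b_k\|_{(k)}$. By (3.7) and Minkowski's inequality,

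$$
\|e_i^y\|_{(i)}\le T_i,\qquad\Big(\sum_{k\ge i}h_k\epsilon_k^2\Big)^{1/2}\le13T_i+D_z.\tag{3.9}
$$

Fix $j$. By (G1) and (G2), the equation $k(j)=l$ forces $h_k\in\{h_l,2h_l\}$, and each of these values determines $k$. Hence

$$
\sum_{k\ge i,\ t_k\notin I_{2J}}h_k\epsilon_{k(j)}^2\le3\sum_{l\ge i}h_l\epsilon_l^2.
$$

Sum (3.8) over $i\le k<i'$ and apply the Cauchy–Schwarz inequality. This gives

$$
T_i-T_{i'}\le D_y+12A\sqrt{3(t_{i'}-t_i)}\,(13T_i+D_z).
$$

If $t_{i'}-t_i\le\tau_1:=(600A)^{-2}$, it follows that $T_i\le2T_{i'}+2D_y+D_z$. All steps are at most $\tau_1$, so $[0,1]$ can be cut at nodes into at most $1+2/\tau_1$ such intervals. Since $T_N=0$, we get $T_0\le C(D_y+D_z)$. Now (3.5) follows from (3.9). ∎

**Remark 3.5.** Consecutive lags do not allow this uniformity in $J$. For $\nu_j=j$ one has $\gamma_j=(-1)^{j-1}\binom Jj$. Take a uniform grid, $d=n=1$, $x_0=0$, $f=0$, and a single nonzero residual $\rho_k^y(x)=x$ with $J\le k\le N-J$. Then $D_y\le1$, while

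$$
e_{k-l}^z=\sum_{j\le l}\gamma_j=1-(-1)^l\binom{J-1}{l},\qquad1\le l\le J.
$$

With $l=\lfloor J/2\rfloor$, we see that (3.5) with a fixed constant forces $N\ge c4^J/J$. Square lags need only $N=O(J^\kappa)$.

**Theorem 3.6.** *In both cases, and for every $J\ge1$, the scheme (2.5) satisfies*

$$
\max_i\big(\|u(t_i)-y_i\|_\infty+\|\nabla u(t_i)-z_i\|_\infty\big)\le C2^{-J}\le Ce^{-cN^{1/\kappa}}.\tag{3.10}
$$

*For every $K\ge1$, the minimizers of (3.1) satisfy*

$$
\max_i\mathbb E|Y_{t_i}-\mathcal Y_i(X_{t_i})|^2+\sum_ih_i\mathbb E|Z_{t_i}-\mathcal Z_i(X_{t_i})|^2
\le Ce^{-cN^{1/\kappa}}+C\sum_i\big(N\varepsilon_i^y+h_i\varepsilon_i^z\big).\tag{3.11}
$$

**Proof.** We first estimate the residuals of the exact solution, and then apply Lemma 3.4 twice.

*Step 1. Residuals of the exact solution.* Fix $i$ and $x$, write $h=h_i$, and set

$$
\phi(s)=P_sF(t_i+s)(x),\qquad\psi(s)=P_s\nabla u(t_i+s)(x).
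$$

Suppose first that $t_i\notin I_{2J}$. By (2.3), the residuals at $x$ are

$$
\rho_i^y=\int_0^h\phi(s)\,ds-h\sum_j\alpha_j\phi(\nu_jh),\qquad
\rho_i^z=\psi(0)-\sum_j\gamma_j\psi(\nu_jh).
$$

Let $r_*=r(t_{i(J)})$. By (G2) and (3.4), $h/r_*^2\le1/(4J^3)$. Itô's formula gives $\frac d{ds}P_sv(t_i+s)=P_s\mathcal L^0v(t_i+s)$. Using (3.3) and $(2k)!\le2^kk^kk!$, we find that

$$
|\phi^{(k)}(s)|,\ |\psi^{(k)}(s)|\le2A\,k!\,(k/r_*^2)^k,\qquad k\ge1,\quad0\le s\le\nu_Jh.
$$

Apply the Lagrange interpolation remainder to the scalar products of $\phi$ and $\psi$ with unit vectors. By (2.4),

$$
|\rho_i^y|\le2Ah\Big(\frac{(J+1)J^2h}{r_*^2}\Big)^{J+1}\le Ah2^{-J},\qquad
|\rho_i^z|\le2A\Big(\frac{J^3h}{r_*^2}\Big)^J\le2A\,2^{-J}.\tag{3.12}
$$

If $t_i\in I_{2J}$, then $(\rho_i^y,\rho_i^z)=\int_0^hQ_sF(t_i+s)\,ds$. Hence

$$
|\rho_i^y|\le Ah,\qquad|\rho_i^z|\le2A\sqrt h\le2A\,2^{-J}.\tag{3.13}
$$

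*Step 2. The time-discretization error.* For $k>i$,

$$
\frac{h_k}{\sqrt{t_k-t_i}}\le\int_{t_k-h_k}^{t_k}\frac{ds}{\sqrt{s-t_i}}.
$$

By (G1), the intervals of integration do not overlap and lie in $[t_i,1]$. The sum over all $k>i$ is therefore at most $2$. The intervals with $t_k\in I_{2J}$ have total length at most $4^{-J}$, so they contribute at most $2\cdot2^{-J}$. Thus (3.12) and (3.13) give $D\le C2^{-J}$. Now (3.10) follows from (3.6) and (G3).

*Step 3. The regression error.* The variables $S_{z,i}-\widetilde v_i(X_{t_i})$ and $S_{y,i}-\bar S_i(X_{t_i})$ are orthogonal in $L^2$ to functions of $X_{t_i}$. Hence each loss in (3.1) equals the squared $\|\cdot\|_{(i)}$-norm of the corresponding residual, plus a constant independent of the candidate function. The minimizers therefore minimize the residual norms, whatever the value of $K$.

For a candidate $\mathcal Y$, the residual is bounded pointwise by $2|\mathcal Y-\widetilde u_i|+Ah_i|\mathcal Z_i-\widetilde v_i|$. So the residuals $\widehat\rho$ of the minimizers satisfy

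$$
\|\widehat\rho_i^{\,z}\|_{(i)}=\sqrt{\varepsilon_i^z},\qquad
\|\widehat\rho_i^{\,y}\|_{(i)}\le2\sqrt{\varepsilon_i^y}+Ah_i\sqrt{\varepsilon_i^z}.
$$

Apply (3.5) to the exact solution and the minimizers. By Step 1,

$$
D_y+D_z\le C\Big(2^{-J}+\sum_i\sqrt{\varepsilon_i^y}+\Big(\sum_ih_i\varepsilon_i^z\Big)^{1/2}\Big).
$$

Squaring and using the Cauchy–Schwarz inequality gives (3.11). ∎

## 4 Lower bounds for the number of time steps

This section shows that the exponents in (3.10) are optimal. Consider any grid $0=t_0<\cdots<t_N=1$ and any linear multistep relation

$$
Y_i^\pi=\mathbb E_i\Big[\sum_{k=i+1}^Nc_{ik}Y_k^\pi+\sum_{k=i}^Nw_{ik}f\big(\Theta(t_k,X_{t_k}),Y_k^\pi,Z_k^\pi\big)\Big],\qquad i<N.\tag{4.1}
$$

Here $\mathbb E_i$ is conditional expectation at time $t_i$, the weights are real numbers, and $\sum_kc_{ik}=1$. We call the scheme *$\Lambda$-bounded* if

$$
\sum_k|c_{ik}|(t_k-t_i)+\sum_k|w_{ik}|\le\Lambda h_i\qquad\text{for all }i<N.\tag{4.2}
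$$

By Lemma 2.1, the scheme (2.5) is $13$-bounded.

A scheme *has accuracy $\varepsilon$* on a class of problems if, for each problem in the class, there are adapted square-integrable variables satisfying (4.1) and

$$
\max_{0\le i\le N}\big(\|Y_{t_i}-Y_i^\pi\|_2+\|Z_{t_i}-Z_i^\pi\|_2\big)\le\varepsilon.\tag{4.3}
$$

The exact terminal pair $(g,\nabla g)(X_1)$ may be used. There is no restriction on the order, the memory, the step ratios, or the way $Z_i^\pi$ is computed.

The proof uses the fact that no node lies inside the current step. We first quantify this fact.

**Lemma 4.1.** *Let $\Lambda\ge3$. Let $\mu$ be a signed measure on $[0,\infty)$, of total variation at most $\Lambda$, that coincides with Lebesgue measure on $(0,1)$. Put $\widehat\mu(\lambda)=\int e^{-\lambda s}\mu(ds)$. There is an absolute constant $C_1$ such that*

$$
\max_{\eta\le\lambda\le2\eta}|\widehat\mu(\lambda)|\ge\Lambda\exp\big(-C_1\eta^{-1}\log^2\Lambda\big),\qquad0<\eta\le1.
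$$

**Proof.** We first find a complex point at which $\widehat\mu$ is not too small. Let $p=\lceil\log\Lambda\rceil+2\ge4$, and let $\chi$ be the density of a sum of $p$ independent uniform variables on $[0,1/p]$. It is continuous and vanishes outside $(0,1)$. Its characteristic function $\Phi$ satisfies $|\Phi(\xi)|\le\min\{1,(2p/|\xi|)^p\}$. By Fourier inversion,

$$
e^{-p}\le\int\chi(s)e^{-ps}\mu(ds)=\frac1{2\pi}\int_{\mathbb R}\Phi(\xi)\widehat\mu(p+\mathrm i\xi)\,d\xi.
$$

Put $\Xi=2e^3p$. The range $|\xi|>\Xi$ contributes at most $\Lambda\Xi e^{-3p}/(\pi(p-1))\le3e^{-2p}\le\frac12e^{-p}$. Hence some $\zeta=p+\mathrm i\xi$ with $|\xi|\le\Xi$ satisfies

$$
|\widehat\mu(\zeta)|\ge\frac{\pi e^{-p}}{2\Xi}\ge e^{-3p}\ge\Lambda e^{-4p}.\tag{4.4}
$$

Write the maximum in the statement as $\Lambda e^{-\Gamma}$, with $\Gamma\ge0$. It is positive, since $\widehat\mu$ is analytic and not identically zero. For $\operatorname{Re}z\ge0$, define

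$$
G(z)=\int_1^2\log\Big|\frac{z+s\eta}{z-s\eta}\Big|\,ds.
$$

This function is continuous, vanishes on the imaginary axis, and is harmonic in $\Omega=\{\operatorname{Re}z>0\}\setminus[\eta,2\eta]$. Moreover, $0\le G\le2\int_0^{1/2}\log(1+4/v)\,dv\le4$.

The function $\log(|\widehat\mu|/\Lambda)+\Gamma G/4$ is subharmonic and bounded above in $\Omega$, and it is nonpositive on $\partial\Omega$. By the Phragmén–Lindelöf principle it is nonpositive in $\Omega$. So (4.4) gives $\Gamma G(\zeta)\le16p$. Since $|\zeta-s\eta|\le42p$,

$$
G(\zeta)=\frac12\int_1^2\log\Big(1+\frac{4s\eta p}{|\zeta-s\eta|^2}\Big)ds\ge\frac{\eta}{42^2p}.
$$

Thus $\Gamma\le16\cdot42^2p^2/\eta$. The lemma follows because $p\le4\log\Lambda$. ∎

**Theorem 4.2.** *Fix $d\ge1$, $n=1$ and one of the two cases. Let $\Lambda\ge3$ and $L=\log(1/\varepsilon)\ge C\log^2\Lambda$, with $C$ sufficiently large. If a $\Lambda$-bounded scheme has accuracy $\varepsilon$ on all problems satisfying the hypotheses of that case, then*

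$$
N\ge c\,\frac{L^\kappa}{\log^2\Lambda}.
$$

**Proof.** We construct test problems, use them to make a Laplace transform small, and deduce a bound on each step.

*Step 1. Test problems.* Let $m_*=\lfloor L/(8\log(R+4))\rfloor$ and $2\le m\le m_*$, so that $(R+4)^m\le\varepsilon^{-1/8}$. For $\omega\ge1$ and $\varphi\in[0,2\pi]$, take

$$
g(x)=\omega^{-1}\sin(\omega x_1+\varphi),\qquad f(z)=\varepsilon^{1/2}\,\bar z_1^{\,m},
$$

where $\bar z_1$ is the projection of $z_1$ onto $[-R-2,R+2]$. On $|z_1|<R+2$,

$$
\|D^kf\|\le k!\,\varepsilon^{1/2}(R+3)^m\le k!\,\varepsilon^{3/8},\qquad k\ge0.
$$

The function $U^0(t)=P_{1-t}(g,\nabla g)$ satisfies $|U^0|\le1$. By (2.2) and (2.3), $|U-U^0|\le2\varepsilon^{3/8}\le1$. So Assumption 1 holds, and Assumption 2 holds if $\omega^2\le2$. Furthermore,

$$
|F-F^0|\le2\varepsilon^{3/4},\qquad
F^0(t,x):=\varepsilon^{1/2}e^{-m\omega^2(1-t)/2}\cos^m(\omega x_1+\varphi).\tag{4.5}
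$$

*Step 2. The local error.* Fix $i$ with $h_i\ge\varepsilon^{1/4}$. Write $\varsigma_i=\varsigma(t_i)$, and let $\omega^2\in[1/\varsigma_i,2/\varsigma_i]$. These frequencies are admissible in both cases. With $s_k=(t_k-t_i)/h_i$, define

$$
\mu(ds)=\sum_kc_{ik}\mathbf 1_{(0,s_k)}(s)\,ds-\frac1{h_i}\sum_kw_{ik}\delta_{s_k}(ds).
$$

By (4.2) and $\sum_kc_{ik}=1$, this measure satisfies the hypotheses of Lemma 4.1. The exact solution obeys

$$
Y_{t_i}=\sum_kc_{ik}\mathbb E_i\Big[Y_{t_k}+\int_{t_i}^{t_k}F(s,X_s)\,ds\Big].
$$

Subtract (4.1), and use (4.3), $\sum_k|c_{ik}|\le\Lambda$ and $\sum_k|w_{ik}|\le\Lambda$. We obtain

$$
h_i\Big\|\int P_{h_is}F(t_i+h_is)\,\mu(ds)\Big\|_{(i)}\le3\Lambda\varepsilon.
$$

By (4.5), it follows that

$$
\Big\|\int P_{h_is}F^0(t_i+h_is)\,\mu(ds)\Big\|_{(i)}\le5\Lambda\varepsilon^{3/4}.\tag{4.6}
$$

The function in (4.6) has the form $\mathcal T(\omega x_1+\varphi)$, where the trigonometric polynomial $\mathcal T$ does not depend on $\varphi$. Its $m$-th complex Fourier coefficient is

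$$
\varepsilon^{1/2}\,2^{-m}e^{-m\omega^2(1-t_i)/2}\,\widehat\mu\Big(\binom m2\omega^2h_i\Big).
$$

Averaging the square of (4.6) over $\varphi$ shows that this coefficient has modulus at most $5\Lambda\varepsilon^{3/4}$. Since $\omega^2(1-t_i)\le2$ and $(2e)^m\le\varepsilon^{-1/8}$, we conclude that

$$
\max_{\eta_m\le\lambda\le2\eta_m}|\widehat\mu(\lambda)|\le5\Lambda\varepsilon^{1/8},\qquad
\eta_m:=\binom m2\frac{h_i}{\varsigma_i}.\tag{4.7}
$$

*Step 3. The step sizes.* By Lemma 4.1, (4.7) and the hypothesis on $L$,

$$
\eta_m\le1\quad\Longrightarrow\quad\eta_m\le16C_1L^{-1}\log^2\Lambda\le\tfrac13.
$$

We have $\eta_2\le1$ and $\eta_{m+1}\le3\eta_m$. By induction, the conclusion holds up to $m=m_*$. Therefore

$$
h_i\le\theta\varsigma_i,\qquad\theta=C_2L^{-3}\log^2\Lambda,\tag{4.8}
$$

with $C_2=C_2(R)\ge1$. The hypothesis on $L$ gives $\varepsilon^{1/8}\le\theta\le\frac12$. So (4.8) also holds for steps with $h_i<\varepsilon^{1/4}$, provided that $\varsigma_i\ge\varepsilon^{1/8}$.

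In the analytic case every step is at most $\theta$, and $N\ge1/\theta$. In the Lipschitz case, $1-t_{i+1}\ge e^{-2\theta}(1-t_i)$ as long as $1-t_i\ge e^{-L/8}$. Hence $N\ge L/(16\theta)$. ∎

Theorems 3.6 and 4.2 together give the precise form of (1.3).

**Corollary 4.3.** *Fix $R,A\ge2$ and $\Lambda\ge13$. As $\varepsilon\to0$, the least number of steps of a $\Lambda$-bounded scheme with accuracy $\varepsilon$ is $\Theta(\log^4(1/\varepsilon))$ under Assumption 1, and $\Theta(\log^3(1/\varepsilon))$ under Assumptions 1 and 2. The implied constants do not depend on $d$.*

If $\Lambda$ is allowed to grow like a power of $\log(1/\varepsilon)$, Theorem 4.2 limits the saving to a factor $O((\log\log(1/\varepsilon))^2)$.

## 5 Conclusion

For semilinear heat equations with analytic generators, the optimal number of multistep levels is of order $\log^4(1/\varepsilon)$ for bounded Lipschitz terminal data and $\log^3(1/\varepsilon)$ for analytic terminal data, in every dimension. The method of [1] attains these orders with square lags, a dyadic grid and $J\asymp\log(1/\varepsilon)$. Its network approximation errors are then amplified only by powers of $\log(1/\varepsilon)$.

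These results count time levels and do not bound the total computational cost. The constants have not been optimized. The lower bound concerns accuracy at all nodes, and it does not cover schemes with inaccurate internal stages or implicit coupling between levels. Variable diffusion coefficients are not treated.

## Appendix A. Dimension-free product and chain rules

Put $\mathcal A=2\mathcal L^0$. Let $v$ be smooth, with values in a finite-dimensional normed space $E$. We regard $\nabla v$ as a function into $E^d$, with norm $(\sum_i|\partial_iv|_E^2)^{1/2}$. At a fixed point $(t,x)$, define

$$
[v]_m=\max_{2k+l=m}|\nabla^l\mathcal A^kv|.
$$

These quantities obey the Leibniz rule of functions of one variable.

**Lemma A.1.** *If $b$ is a bilinear map of norm at most one, then*

$$
[b(v,w)]_m\le\sum_{k=0}^m\binom mk[v]_k[w]_{m-k}.
$$

*The same holds with $|\nabla^m\cdot|$ in place of $[\,\cdot\,]_m$.*

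**Proof.** We use induction on $m$, for all spaces and maps simultaneously. The case $m=0$ is clear. We have

$$
\nabla b(v,w)=b(\nabla v,w)+b(v,\nabla w),
$$

$$
\mathcal Ab(v,w)=b(\mathcal Av,w)+2\sum_ib(\partial_iv,\partial_iw)+b(v,\mathcal Aw).
$$

The two maps in the first line act componentwise and have norm at most one. By the Cauchy–Schwarz inequality, so does $(\nabla v,\nabla w)\mapsto\sum_ib(\partial_iv,\partial_iw)$.

Since $\nabla$ and $\mathcal A$ commute, $[v]_m=\max\{[\nabla v]_{m-1},[\mathcal Av]_{m-2}\}$, where the second entry is omitted for $m=1$. Apply the induction hypothesis to the first line at order $m-1$ and to the second at order $m-2$. The coefficient of $[v]_k[w]_{m-k}$ is then, respectively,

$$
\binom{m-1}{k-1}+\binom{m-1}k\qquad\text{and}\qquad\binom{m-2}{k-2}+2\binom{m-2}{k-1}+\binom{m-2}k.
$$

Both equal $\binom mk$. The purely spatial statement uses only the first line. ∎

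**Lemma A.2.** *Let $V$ be smooth, with values in the set of Assumption 1(iii). For $r>0$ and $0\le k\le\infty$,*

$$
\sum_{m=1}^k\frac{r^m}{m!}[V]_m\le\frac1{2A}\quad\Longrightarrow\quad\sum_{m=0}^k\frac{r^m}{m!}[f(V)]_m\le2A.
$$

*The same holds with $\|\nabla^m\cdot\|_\infty$ in place of $[\,\cdot\,]_m$.*

**Proof.** Evaluating a multilinear map in one argument is a bilinear operation of norm at most one. Hence Lemma A.1 extends to multilinear maps, with their operator norm as a factor.

Let $V_0$ be the value of $V$ at the fixed point. When computing $[f(V)]_m$, we may replace $f$ by its Taylor polynomial of degree $m$ at $V_0$. Since $[V-V_0]_0=0$, the formal series $\sum_m[f(V)]_mr^m/m!$ is dominated coefficientwise by

$$
\sum_{j\ge0}A^{j+1}\Big(\sum_{m\ge1}\frac{r^m}{m!}[V]_m\Big)^j.
$$

The coefficients up to order $k$ involve only $[V]_1,\ldots,[V]_k$, and $\sum_jA^{j+1}(2A)^{-j}=2A$. For the spatial statement, take the supremum over $x$ in each coefficient before summing. ∎

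## Appendix B. Proof of Theorem 3.2

For a bounded measurable $v$, put $|v|_0=0$. For smooth $v$ and $r>0$, put

$$
|v|_r=\sum_{m\ge1}\frac{r^m}{m!}\|\nabla^mv\|_\infty.
$$

Set $c_0=1/(32AR)$ and $\tau_0=(320A^2)^{-2}$.

*Step 1. Smoothing estimates.* Let $r\ge0$, $0<\tau\le1$ and $0\le\rho\le c_0\sqrt\tau$. Expand

$$
\frac{(r+\rho)^m}{m!}=\sum_{k+l=m}\frac{\rho^kr^l}{k!\,l!}.
$$

In the term $(k,l)$, let $l$ derivatives act on $v$ and apply (2.2) to the others. Since $\sum_{k\ge1}c_0^k/\sqrt{k!}\le2c_0\le1$ and $\sum_{k\ge0}c_0^k(1+\sqrt{k+1})/\sqrt{k!}\le5$, we obtain

$$
\begin{aligned}
|P_\tau v|_{r+\rho}&\le2|v|_r+2c_0\|v\|_\infty,\\
\|Q_\tau v\|_\infty+|Q_\tau v|_{r+\rho}&\le5\tau^{-1/2}\big(\|v\|_\infty+|v|_r\big).
\end{aligned}\tag{B.1}
$$

*Step 2. Spatial derivatives.* Fix $t'\in(0,1]$ and $r'\in[0,1/(8A^2)]$ such that $|U(t')|_{r'}\le1/(16A)$. The choice $r'=0$ is always allowed. For $\max\{0,t'-\tau_0\}\le t<t'$, put $\varrho(t)=r'+c_0\sqrt{t'-t}$. Consider the Picard map

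$$
(\mathcal PV)(t)=P_{t'-t}U(t')+\int_t^{t'}Q_{s-t}f(\Theta(s),V(s))\,ds.
$$

We claim that it preserves the bounds

$$
\|V(t)\|_\infty\le R+1,\qquad|V(t)|_{\varrho(t)}\le\frac1{4A}.\tag{B.2}
$$

Indeed, $|\Theta(s)|_{\varrho(s)}\le A\varrho(s)\le1/(4A)$. So Lemma A.2 gives

$$
\|f(\Theta(s),V(s))\|_\infty+|f(\Theta(s),V(s))|_{\varrho(s)}\le2A.
$$

Also $\varrho(t)-\varrho(s)\le c_0\sqrt{s-t}$. By (B.1), the integral contributes at most $20A\sqrt{\tau_0}=1/(16A)$ to each quantity in (B.2). The first term of $\mathcal PV$ contributes at most $R$ to the supremum norm and at most $2/(16A)+2c_0R=3/(16A)$ to the seminorm. This proves the claim.

By (2.2), $\mathcal P$ is a contraction in the supremum norm, with factor $2A\sqrt{\tau_0}$. Its iterates starting from zero converge uniformly to $U$. At each time their spatial derivatives of every order are uniformly bounded. By the Arzelà–Ascoli theorem and Fatou's lemma, $U$ satisfies (B.2).

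Given $t<1$, choose $t'=\min\{1,t+\tau_0\}$ and $r'=0$. The resulting radius is at least $c_0\sqrt{\tau_0(1-t)}$. Under Assumption 2, when $t'=1$ we may instead take some $r'=r'(A)>0$. The radius is then at least $\min\{r',c_0\sqrt{\tau_0}\}$ for all $t$. In both cases, there is $r_0=r_0(R,A)\le1/(36A^2)$ such that

$$
|U(t)|_{r(t)}\le\frac1{4A},\qquad r(t)=r_0\sqrt{\varsigma(t)}.\tag{B.3}
$$

All spatial derivatives of $U$ are thus bounded locally uniformly in $t<1$. The equation then shows that $U$ is smooth in $(t,x)$.

*Step 3. Mixed derivatives.* Fix $(t,x)$ with $t<1$. Put $r=r(t)$, $V=(\Theta,U)$, and $S_k=\sum_{m=1}^k[V]_mr^m/m!$. By (1.1), $\mathcal AU=-2(F,\nabla F)$. Hence $[U]_1=|\nabla U|$ and

$$
[U]_m\le|\nabla^mU|+2[F]_{m-2}+2[F]_{m-1},\qquad m\ge2.
$$

Moreover, $\sum_{m\ge1}[\Theta]_mr^m/m!=|B|r+|a|r^2\le Ar$.

We have $S_0=0$. Suppose that $S_{k-1}\le1/(2A)$. Then (B.3) and Lemma A.2 give

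$$
S_k\le Ar+\frac1{4A}+2(r^2+r)\sum_{m=0}^{k-1}\frac{r^m}{m!}[F]_m\le\frac1{4A}+9Ar\le\frac1{2A}.
$$

By induction this bound holds for all $k$. Using Lemma A.2 once more, we get $[U]_m,[F]_m\le2A\,m!\,r^{-m}$ for all $m\ge1$. Since $\mathcal A=2\mathcal L^0$, this is (3.3). ∎

## References

[1] Q. Han, S. Ji, Z. Xv. Deep backward multistep high-order regression methods for high dimensional nonlinear parabolic partial differential equations. arXiv:2611.10570.

[2] C. Huré, H. Pham, X. Warin. Deep backward schemes for high-dimensional nonlinear PDEs. *Math. Comp.* 89 (2020).

[3] M. Germain, H. Pham, X. Warin. Approximation error analysis of some deep backward schemes for nonlinear PDEs. *SIAM J. Sci. Comput.* 44 (2022).

[4] Q. Han, S. Ji, Y. Li. A deep backward regression-based scheme for high-dimensional nonlinear partial differential equations. arXiv:2603.14721.

[5] W. Zhao, G. Zhang, L. Ju. A stable multistep scheme for solving backward stochastic differential equations. *SIAM J. Numer. Anal.* 48 (2010).

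[6] W. Zhao, Y. Fu, T. Zhou. New kinds of high-order multistep schemes for coupled forward backward stochastic differential equations. *SIAM J. Sci. Comput.* 36 (2014).

[7] J.-F. Chassagneux. Linear multistep schemes for BSDEs. *SIAM J. Numer. Anal.* 52 (2014).

[8] J.-F. Chassagneux, D. Crisan. Runge–Kutta schemes for backward stochastic differential equations. *Ann. Appl. Probab.* 24 (2014).

[9] S. Fang, Y. Qiu, W. Zhao. Explicit Runge–Kutta schemes for backward stochastic differential equations. arXiv:2508.18707.

[10] D. Crisan, K. Manolarakis. Second order discretization of backward SDEs. arXiv:1012.5650.

[11] J.-F. Chassagneux, C. A. Garcia Trillos. Cubature method to solve BSDEs: error expansion and complexity control. *Math. Comp.* 89 (2020).

[12] M. Hutzenthaler, T. Kruse. Multilevel Picard approximations of high-dimensional semilinear parabolic differential equations with gradient-dependent nonlinearities. *SIAM J. Numer. Anal.* 58 (2020).

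[13] B. Li, S. Ma. A high-order exponential integrator for nonlinear parabolic equations with nonsmooth initial data. arXiv:2011.07709.

[14] D. Schötzau, C. Schwab. Time discretization of parabolic problems by the hp-version of the discontinuous Galerkin finite element method. *SIAM J. Numer. Anal.* 38 (2000).

[15] J. P. Boyd, F. Xu. Divergence (Runge phenomenon) for least-squares polynomial approximation on an equispaced grid and mock-Chebyshev subset interpolation. *Appl. Math. Comput.* 210 (2009).

[16] R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.* 53 (2011).

[17] C. Foias, R. Temam. Gevrey class regularity for the solutions of the Navier–Stokes equations. *J. Funct. Anal.* 87 (1989).

[18] D. Crisan, F. Delarue. Sharp derivative bounds for solutions of degenerate semi-linear partial differential equations. *J. Funct. Anal.* 263 (2012).

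[19] P. Borwein, T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.* 46 (1997).

[20] E. Pardoux, S. Peng. Backward stochastic differential equations and quasilinear parabolic partial differential equations. *Lecture Notes in Control and Inform. Sci.* 176, Springer, 1992.
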